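\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textsc{SD-Efficient and SD-Strategy-Proof Assignment Rules Are, in the Worst Case, Within One Unit of a Serial Dictatorship}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the probabilistic assignment of $n$ objects to $n$ agents with unrestricted strict preferences. Take any SD-efficient and SD-strategy-proof rule and any ranking of the objects. We show that there are an ordering of the agents and a profile, obtained from that ranking by moving only its last object, with the following property: for every $k<n$, the agents after the $k$-th receive in total less than one unit of their $k$ best objects. A serial dictatorship gives them none. No fairness or regularity axiom is assumed, and pairwise efficiency suffices. For one value of $k$ at a time, the bound extends to strategy-proof rules that elicit cardinal utilities. It follows that if a fractional endowment is at distance $\rho$ from the deterministic ones, then every such rule, ordinal or cardinal, has a worst-case total violation of individual rationality of at least $\rho/8-1$. Rounding the endowment and running Top Trading Cycles gives at most $\rho$. For equal division, a serial dictatorship asymptotically minimizes this violation among the ordinal rules.

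\medskip
\noindent MSC2010 Subject Classification: 91B14, 91B32, 91B68
\end{abstract}

\section{Introduction}

\subsection{Problem Description and Related Literature}

There are $n$ agents and $n$ objects, each agent is to receive one object, and money cannot be used. A probabilistic assignment rule turns the agents' reported rankings into a lottery for each agent. The agents may hold prior claims, recorded in a bi-stochastic matrix called the endowment. A permutation matrix describes private ownership, and the matrix with all entries $1/n$ describes equal claims to everything. When lotteries are compared by stochastic dominance (SD), the standard requirements on a rule are SD-efficiency, SD-strategy-proofness, and SD-individual rationality.

Under private ownership the Top Trading Cycles (TTC) rule of \citet{shapley} meets all three requirements, and \citet{ma} shows that no other deterministic rule does. \citet{as} exhibit a fractional endowment for which no rule meets them, and \citet{aziz} does so with a weaker incentive requirement. \citet{source} propose to escape these results by restricting the endowment. They study probabilistic rules under private ownership as a first step.\footnote{They state that TTC remains the only rule even if manipulations are excluded only when they raise the probability of the top object. We do not use this statement, which needs a stronger incentive requirement. Let four agents own $x_1,\dots,x_4$, and follow TTC except when agent 1 ranks $x_1$ first, agent 2 reports $x_1x_3x_4x_2$, agent 3 reports $x_1x_2x_3x_4$, and agent 4 ranks $x_3$ first. There, assign $(x_1,x_4,x_2,x_3)$. This rule is efficient and individually rational, and no agent who misses her top object can obtain it by lying.} \citet{donthu} ask which fractional endowments admit a rule, and whether weakening efficiency to pair-efficiency helps.

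There are parallel impossibilities with equal treatment of equals in place of individual rationality. They are due to \citet{zhou} for ex ante efficient cardinal rules and to \citet{bm} for ordinal rules. All these theorems show that an exact requirement fails for some agent at some profile. They do not say for how many agents it fails, or by how much. In particular, they leave room for an efficient and strategy-proof rule that honors almost all claims when $n$ is large.

\subsection{Motivation and Contribution of the Paper}

We ask how much fractional ownership an efficient and strategy-proof rule can honor. The answer is a bounded amount in total, whatever the size of the market.

This follows from a theorem on all SD-efficient and SD-strategy-proof rules, in which endowments play no part. Fix a ranking $x_1,\dots,x_n$ of the objects. A serial dictatorship guarantees an object in $\{x_1,\dots,x_k\}$ to each of its first $k$ agents who ranks this set on top, and it guarantees no share of the set to anyone else. Theorem \ref{thm:main} shows that every rule has an ordering of the agents that behaves in almost the same way. At a single profile, and for all $k<n$ at once, the agents after the $k$-th rank this set on top and together receive less than one unit of it. Thus half of the agents share less than one unit of the half of the objects that they like best. At the same profile some agent has an expected rank above $n-\sqrt{2n}$, whereas equal division gives everyone $(n+1)/2$.

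Theorem \ref{thm:card} shows that asking for preference intensities does not help. For each $k$ separately, the one-unit bound holds for rules that elicit von Neumann--Morgenstern utilities and are strategy-proof only in expected utility. Both theorems need only SD-pair-efficiency.

Theorem \ref{thm:endow} returns to endowments. Let $\rho(E)$ be the least total amount of ownership that must change hands to make the endowment $E$ deterministic. Define the shortfall of a rule as the worst-case sum of the agents' losses relative to $E$, with utilities scaled to $[0,1]$. Then the least shortfall of an SD-efficient and strategy-proof rule, ordinal or cardinal, lies between
\[
\rho(E)/8-1\qquad\text{and}\qquad\rho(E).
\]
The upper bound comes from rounding $E$ and running TTC. So the deterministic endowments studied by \citet{source} are, up to a bounded total amount of sharing, the only ones that can be honored. For equal division and ordinal rules we obtain the exact leading term: every rule has shortfall above $(n-1)/2-\sqrt{2n}$, and a serial dictatorship has shortfall $(n-1)/2$.

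These are worst-case statements about exactly efficient and exactly strategy-proof rules. Because of its additive constant, Theorem \ref{thm:endow} does not decide which endowments with $\rho(E)\le 8$ can be honored exactly.

The proofs rest on an identity. To each ordering of the agents we attach one profile and one entry of the assignment at that profile, and we show that these $n!$ entries sum to one under every rule. Hence some entry is positive, and efficiency then makes the assignment nearly triangular. To obtain the identity, we add up feasibility constraints over many profiles, with signed weights chosen so that strategy-proofness cancels almost every term. Signed sums over products of reports go back to the study of budget balance in Groves mechanisms \citep{walker}. The preferences that agree except for the position of one object form the domain of \citet{chang}.

\subsection{Other Related Literature}

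The closest structural results concern smaller classes of rules. \citet{svensson} characterizes serial dictatorships among deterministic rules, using neutrality and non-bossiness. \citet{harless} find the maximal families of serial dictatorships whose mixtures are SD-efficient, and they study the guarantees that these mixtures offer. Our bounds apply whether or not a rule is such a mixture. \citet{heo} characterize the strategy-proof rules that satisfy a stronger efficiency notion together with non-bossiness, neutrality, and bounded invariance. They note that no analogous characterization is known under SD-efficiency.

Further impossibilities with exact fairness axioms are proved by \citet{martini}, \citet{nesterov}, \citet{chang}, and \citet{chun}. \citet{be26} keep equal treatment and measure the resulting waste, while we keep efficiency and measure the loss relative to the endowment. In classical exchange economies, \citet{serizawa} show that efficiency and strategy-proofness exclude minimum consumption guarantees.

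Our identity also holds under ex post efficiency. It then says that certain probabilities of the symmetrized rule agree with those of random serial dictatorship. \citet{bade} proves agreement of all probabilities for efficient, strategy-proof, and non-bossy deterministic rules, and \citet{be25} show that full agreement can fail for probabilistic rules. In work on metric matching, \citet[Section 7.2]{charikar} show that every efficient and truthful deterministic mechanism makes a certain costly match under some relabeling of the agents. That conclusion is similar in spirit to the positivity of one of our $n!$ entries.

Section \ref{sec:prelim} sets up the model, Section \ref{sec:rules} recalls the two benchmark rules, and Section \ref{sec:results} contains the results and their proofs.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge2$, and let $X$ be a set of $n$ objects. A preference is a linear order on $X$, which we write from best to worst. The set of all preferences is $\mathcal P$, and a profile is an element $P_N=(P_1,\dots,P_n)$ of $\mathcal P^n$. An \emph{upper contour set} of a preference consists of its $k$ best objects, for some $1\le k\le n$. An \emph{ordering} of the agents is a bijection $\pi:\{1,\dots,n\}\to N$, where $\pi(k)$ is the agent in position $k$.

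\subsection{Probabilistic assignments and their properties}

A \emph{probabilistic assignment} is a bi-stochastic matrix $A=(A_{ix})_{i\in N,x\in X}$. Its row $A_i$ is the lottery of agent $i$. We say that $i$ \emph{holds} $x$ if $A_{ix}>0$. A set in a subscript indicates summation; for example, $A_{WS}=\sum_{i\in W}\sum_{x\in S}A_{ix}$. For lotteries $p$ and $q$, we write $p\succeq_{P_i}q$ if $p(S)\ge q(S)$ for every upper contour set $S$ of $P_i$.

A \textbf{probabilistic assignment rule} (PR) is a map $\varphi$ from $\mathcal P^n$ to probabilistic assignments. The \textbf{endowment} $E$ is an arbitrary probabilistic assignment.

\begin{definition}[SD-efficiency and SD-pair-efficiency]
An assignment $A$ is \textbf{SD-efficient} at $P_N$ if there is no assignment $B\ne A$ with $B_i\succeq_{P_i}A_i$ for all $i$. It is \textbf{SD-pair-efficient} if there is no such $B$ that differs from $A$ in only two rows. A rule has one of these properties if its outcome has it at every profile.
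\end{definition}

The second notion is due to \citet{donthu}, who extend a definition of \citet{ekici}. We use it only through the following consequence:
\begin{equation}\label{eq:swap}
\text{if $i$ holds $x$ and prefers $y$ to $x$, then no holder of $y$ prefers $x$ to $y$.}
\end{equation}
Here $x\neq y$. If \eqref{eq:swap} failed, the two agents would gain by exchanging a small amount. In particular,
\begin{equation}\label{eq:last}
\text{if some agent ranks $x$ first, then no agent who ranks $x$ last holds it.}
\end{equation}
Otherwise the first agent would not have all of $x$, so she would hold another object, contrary to \eqref{eq:swap}.

\begin{definition}[SD-strategy-proofness]
A PR $\varphi$ is \textbf{SD-strategy-proof} if $\varphi_i(P_N)\succeq_{P_i}\varphi_i(P_i',P_{-i})$ for all $P_N$, $i$, and $P_i'$.
\end{definition}

Applying the definition in both directions gives
\begin{equation}\label{eq:inv}
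\varphi_{iS}(P_i,P_{-i})=\varphi_{iS}(P'_i,P_{-i})
\end{equation}
whenever $S$ is an upper contour set of both $P_i$ and $P_i'$. This is the upper-contour strategy-proofness of \citet{chun}, and it is the only incentive property used in Theorem \ref{thm:main}.

\begin{definition}[Guarantees and SD-individual rationality]
For a PR $\varphi$, the \textbf{guarantee} of agent $i$ on a nonempty set $S\subseteq X$ is
\[
g_i(S)=\min\{\varphi_{iS}(P_N): S\text{ is an upper contour set of }P_i\}.
\]
The rule is \textbf{SD-individually rational} for $E$ if $\varphi_i(P_N)\succeq_{P_i}E_i$ for all $i$ and $P_N$. Equivalently, $g_i(S)\ge E_{iS}$ for all $i$ and $S$.
\end{definition}

\subsection{Cardinal rules and the shortfall}

Let $\mathcal U$ be the set of injective functions $u:X\to[0,1]$ with minimum $0$ and maximum $1$. When we say that an agent reports some other injective real function, we mean its positive affine transform in $\mathcal U$. The expected utility of a lottery $p$ is written $u\cdot p$.

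A \textbf{cardinal rule} maps $\mathcal U^n$ to probabilistic assignments. It is \textbf{strategy-proof} if $u_i\cdot\varphi_i(u_N)\ge u_i\cdot\varphi_i(u_i',u_{-i})$ for all $u_N$, $i$, and $u_i'$. It is SD-efficient or SD-pair-efficient if each outcome is so at the rankings induced by the reports. Pareto efficiency in expected utility implies both. Every SD-strategy-proof PR can be viewed as a strategy-proof cardinal rule.

\begin{definition}[Shortfall]
The \textbf{shortfall} of a cardinal rule $\varphi$ relative to $E$ is
\[
L(\varphi,E)=\sup_{u_N\in\mathcal U^n}\ \sum_{i\in N}\max\{0,\ u_i\cdot E_i-u_i\cdot\varphi_i(u_N)\}.
\]
For $0\le\alpha\le1$, the rule is \textbf{$\alpha$-individually rational} for $E$ if $u_i\cdot\varphi_i(u_N)\ge\alpha\,u_i\cdot E_i$ for all $i$ and $u_N$.
\end{definition}

The utilities in $\mathcal U$ that induce a preference are the strictly positive convex combinations of the indicators of its upper contour sets other than $X$. Hence, for a PR,
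\begin{equation}\label{eq:short}
L(\varphi,E)=\max_{P_N}\ \sum_{i\in N}\ \max_{S}\big(E_{iS}-\varphi_{iS}(P_N)\big),
\end{equation}
where $S$ ranges over the upper contour sets of $P_i$, including $X$. So a PR is SD-individually rational exactly when its shortfall is zero.

Finally, the distance of $E$ from the deterministic endowments is
\[
\rho(E)=\min_{\sigma}\sum_{i\in N}\big(1-E_{i\sigma(i)}\big),
\]
where $\sigma$ ranges over the bijections from $N$ to $X$. \emph{Equal division}, the endowment $\bar E$ with all entries $1/n$, has $\rho(\bar E)=n-1$.

\section{Serial Dictatorship and Top Trading Cycles Rules}\label{sec:rules}

In the \emph{serial dictatorship} with ordering $\pi$, the agents $\pi(1),\dots,\pi(n)$ in turn take their best remaining object. Agent $\pi(j)$ always receives one of her $j$ best objects, and she receives exactly the $j$-th when all preferences agree. Her guarantee on $S$ is therefore $1$ if $j\le|S|$ and $0$ otherwise. By \eqref{eq:short}, the shortfall relative to equal division is $\sum_j(j-1)/n=(n-1)/2$. \emph{Random serial dictatorship} draws the ordering uniformly.

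The \emph{TTC rule} starts from a bijection $\sigma:N\to X$, under which agent $i$ owns $\sigma(i)$. Each remaining agent points to the owner of her best remaining object. The agents on a cycle take the objects of the agents they point to and leave, and the step is repeated. We use the following classical facts \citep{shapley,roth}: the TTC rule is Pareto efficient and strategy-proof, and each agent $i$ finds her object at least as good as $\sigma(i)$. Being deterministic, it is also SD-efficient and SD-strategy-proof.

\section{Results}\label{sec:results}

\subsection{Ordinal rules}

Enumerate the objects as $x_1,\dots,x_n$ in any way. Write $X_k=\{x_1,\dots,x_k\}$ and $z=x_n$. For $h=0,\dots,n-1$, let $Q^h$ be the preference that places $z$ just after the first $h$ objects:
\[
Q^h:\quad x_1,\dots,x_h,\ z,\ x_{h+1},\dots,x_{n-1}.
\]
For an ordering $\pi$, the \emph{staircase profile} $P^\pi$ gives the preference $Q^k$ to agent $\pi(k)$ for $k<n$, and the preference $Q^{n-1}$ to agent $\pi(n)$. For $n=4$ it is
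\[
\pi(1):x_1\,z\,x_2\,x_3,\qquad \pi(2):x_1\,x_2\,z\,x_3,\qquad \pi(3),\pi(4):x_1\,x_2\,x_3\,z.
\]
A serial dictatorship gives $z$ to $\pi(n)$ at $P^\pi$ exactly when its ordering is $\pi$. For a mixture of serial dictatorships, the entry $\varphi_{\pi(n)z}(P^\pi)$ is thus the weight placed on $\pi$. The first part of our main theorem says that these entries form a probability distribution even if the rule is not such a mixture.

\begin{theorem}\label{thm:main}
Let $\varphi$ be an SD-pair-efficient and SD-strategy-proof PR. For every enumeration of the objects, the following hold.
\begin{enumerate}
\item[(i)] $\sum_{\pi}\varphi_{\pi(n)z}(P^\pi)=1$, where the sum is over all orderings of the agents.
\item[(ii)] There is an ordering $\pi$ such that, for every $k=1,\dots,n-1$,
\[
\sum_{j>k}g_{\pi(j)}(X_k)\ \le\ \sum_{j>k}\varphi_{\pi(j)X_k}(P^\pi)\ <\ 1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
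We need one more preference,
\[
R:\quad z,\ x_{n-1},\dots,x_1.
\]
Fix positive numbers $s_1,\dots,s_{n-1}$ and put $t_l=s_l+\dots+s_{n-1}$. Give the report $Q^h$ the weight $\nu(h)$, where $\nu(h)=s_h$ for $h\ge1$ and $\nu(0)=-t_1$. The weights sum to zero, and
\begin{equation}\label{eq:tails}
\sum_{h\ge l}\nu(h)=t_l,\qquad \sum_{h<l}\nu(h)=-t_l\qquad(l=1,\dots,n-1).
\end{equation}
Define the value of a lottery $p$ by
\begin{equation}\label{eq:value}
V(p)=\sum_{l=1}^{n-1}\frac{p(x_l)}{t_l}.
\end{equation}
The first claim uses only strategy-proofness.

\begin{claim}\label{cl:one}
For every agent $i$ and every $P_{-i}$,
\[
\sum_{h=0}^{n-1}\nu(h)\,V\big(\varphi_i(Q^h,P_{-i})\big)=\varphi_{iz}(R,P_{-i})-\varphi_{iz}(Q^{n-1},P_{-i}).
\]
\end{claim}

\begin{proof}
Let $p^h=\varphi_i(Q^h,P_{-i})$ and fix $l\le n-1$. If $h\ge l$, then $X_l$ and $X_{l-1}$ are upper contour sets of both $Q^h$ and $Q^{n-1}$ (or $X_{l-1}$ is empty). So $p^h(x_l)=p^{n-1}(x_l)$ by \eqref{eq:inv}. If $h<l$, then $X_l\cup\{z\}$ and $X_{l-1}\cup\{z\}$ are upper contour sets of both $Q^h$ and $Q^0$. So $p^h(x_l)=p^0(x_l)$. By \eqref{eq:tails}, the left side of the claim equals
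\[
\sum_{l=1}^{n-1}\big(p^{n-1}(x_l)-p^0(x_l)\big)=p^0(z)-p^{n-1}(z).
\]
Both $Q^0$ and $R$ rank $z$ first, so $p^0(z)=\varphi_{iz}(R,P_{-i})$ by \eqref{eq:inv}.
\end{proof}

The second claim uses only efficiency.

\begin{claim}\label{cl:sort}
Let $W\subset N$ have size $w$, with $1\le w\le n-1$. Suppose that the agents in $W$ rank $x_1,\dots,x_{n-1}$ in this order and that the other agents rank them in the reverse order. Then every SD-pair-efficient assignment $A$ satisfies
\[
\sum_{i\in W}V(A_i)=\sum_{l<w}\frac1{t_l}+\frac{A_{N\setminus W,\,z}}{t_w}.
\]
\end{claim}

\begin{proof}
Suppose that an agent in $W$ holds $x_l$, where $l\le n-1$. By \eqref{eq:swap}, no agent outside $W$ holds an object in $X_{l-1}$. Hence the sequence $(A_{Wx_1},\dots,A_{Wx_{n-1}})$ consists of ones, then at most one fractional term, then zeros. Its sum is
\[
w-A_{Wz}=w-1+A_{N\setminus W,\,z}.
\]
Since $0\le A_{N\setminus W,\,z}\le1$, its first $w-1$ terms are $1$, its $w$-th term is $A_{N\setminus W,\,z}$, and its remaining terms are $0$.
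\end{proof}

We now combine the two claims. For $W\subseteq N$ and a function $F$ of the profile, let
\[
D_W[F]=\sum_{h\in\{0,\dots,n-1\}^W}\Big(\prod_{j\in W}\nu(h_j)\Big)\,F\big((Q^{h_j})_{j\in W},\,(R)_{j\notin W}\big).
\]
Thus the agents in $W$ run through the weighted reports while the others report $R$. If $W$ is nonempty, then $D_W$ sends constant functions to zero. Put $b_i(P_N)=\varphi_{iz}(Q^{n-1},P_{-i})$. Summing Claim \ref{cl:one} over the reports of the other agents in $W$ gives
\begin{equation}\label{eq:step}
D_W[V(\varphi_i)]=D_{W\setminus\{i\}}[\varphi_{iz}]-D_{W\setminus\{i\}}[b_i]\qquad(i\in W).
\end{equation}

\begin{claim}\label{cl:product}
$\displaystyle\sum_{i\in N}D_{N\setminus\{i\}}[b_i]=t_1t_2\cdots t_{n-1}$.
\end{claim}

\begin{proof}
For $w=0,\dots,n-1$, let
\[
a_w=\sum_{|W|=w}\ \sum_{i\notin W}D_W[\varphi_{iz}].
\]
The number $a_0$ is the total amount of $z$ assigned when everyone reports $R$, so $a_0=1$.

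Let $1\le w\le n-1$ and $|W|=w$. Some agent outside $W$ reports $R$, so the last term of \eqref{eq:step} vanishes by \eqref{eq:last}. Apply $D_W$ to the equation in Claim \ref{cl:sort}. The constant disappears, and we obtain
\[
\sum_{i\in W}D_{W\setminus\{i\}}[\varphi_{iz}]=\frac1{t_w}\sum_{i\notin W}D_W[\varphi_{iz}].
\]
Summing over all $W$ of size $w$ gives
\begin{equation}\label{eq:rec}
a_w=t_w\,a_{w-1}.
\end{equation}
Hence $a_{n-1}=t_1\cdots t_{n-1}$.

Now take $W=N$. Every object is fully assigned, so $\sum_iV(\varphi_i)$ is constant. Summing \eqref{eq:step} over $i$ therefore gives
\begin{equation}\label{eq:end}
\sum_{i\in N}D_{N\setminus\{i\}}[b_i]=a_{n-1},
\end{equation}
which proves the claim.
\end{proof}

By \eqref{eq:last}, $b_i$ vanishes whenever another agent reports $Q^0$. So Claim \ref{cl:product} reads
\[
\sum_{i\in N}\ \sum_{h\in\{1,\dots,n-1\}^{N\setminus\{i\}}}\varphi_{iz}\big(Q^{n-1},(Q^{h_j})_{j\ne i}\big)\prod_{j\ne i}s_{h_j}
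=\prod_{l=1}^{n-1}(s_l+\dots+s_{n-1}).
\]
This holds for all positive $s_1,\dots,s_{n-1}$, so it is an identity of polynomials. Compare the coefficients of $s_1s_2\cdots s_{n-1}$. On the right the coefficient is $1$, because $s_1$ must come from the first factor, then $s_2$ from the second, and so on. On the left this monomial arises exactly when $h$ is a bijection from $N\setminus\{i\}$ to $\{1,\dots,n-1\}$. Such pairs $(i,h)$ correspond one-to-one to orderings, through $\pi(n)=i$ and $\pi(h_j)=j$, and the profile is then $P^\pi$. This proves (i).

For (ii), use (i) to choose $\pi$ with $\varphi_{\pi(n)z}(P^\pi)>0$, and write $A=\varphi(P^\pi)$. Agent $\pi(n)$ holds $z$ and ranks it last. By \eqref{eq:swap}, no other agent holds an object that she ranks below $z$. So for each $k<n$, the agents in $K=\{\pi(1),\dots,\pi(k)\}$ hold only objects in $X_k\cup\{z\}$. It follows that
\[
A_{N\setminus K,\,X_k}=k-A_{KX_k}=A_{Kz}\le1-A_{\pi(n)z}<1.
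\]
Finally, $X_k$ is an upper contour set for every agent outside $K$, which gives the inequality for the guarantees.
\end{proof}

Under equal division, SD-individual rationality would require the last $n-2$ agents to receive at least $2(n-2)/n$ units of $X_2$. This is at least $1$ when $n\ge4$. So the impossibility of \citet{as} follows from the case $k=2$, and it persists under pair-efficiency. Using all values of $k$ together gives much more.

\begin{corollary}\label{cor:equal}
Let $\varphi$ be an SD-pair-efficient and SD-strategy-proof PR. Then, at some profile, some agent's object has expected rank greater than $n-\sqrt{2n}$. Moreover,
\[
L(\varphi,\bar E)>\frac{n-1}{2}-\sqrt{2n}.
\]
\end{corollary}

\begin{proof}
Take $\pi$ from Theorem \ref{thm:main}(ii). Put $y_{jk}=\varphi_{\pi(j)X_k}(P^\pi)$ for $1\le k<j\le n$, and $y_{jk}=0$ for $k\le0$. Then $\sum_j\sum_{k<j}y_{jk}<n-1$. Let $r=\lceil\sqrt{2n}\,\rceil$. Then $r\le n$, and
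\[
\gamma:=\frac{r-1}{2}+\frac{n-1}{r}<\sqrt{2n}.
\]
For $1\le k<j$, the set $X_k$ consists of the $k$ best objects of $\pi(j)$. Her expected rank at $P^\pi$ is therefore at least
\[
\sum_{k=0}^{j-1}(1-y_{jk})=j-\sum_{k<j}y_{jk}.
\]
The average of these bounds over the last $r$ agents is at least $n-\gamma$. This proves the first statement.

At $P^\pi$, the term of agent $\pi(j)$ in \eqref{eq:short} is at least $k/n-y_{jk}$ for every integer $k<j$. For $k\le0$ this holds because the term is nonnegative. Averaging over $k=j-r,\dots,j-1$ and summing over $j$ gives
\[
L(\varphi,\bar E)\ge\frac1n\sum_{j=1}^n\Big(j-\frac{r+1}2\Big)-\frac{n-1}{r}=\frac{n-1}2-\gamma.\qedhere
\]
\end{proof}

\begin{remark}
For $n\ge3$, the constant $1$ in Theorem \ref{thm:main}(ii) cannot be lowered to $2/3$. \citet{harless} show that a mixture of serial dictatorships is SD-efficient if the orderings differ only in the arrangement of three consecutive agents. Arrange the first three agents uniformly at random. Each of them is then guaranteed $1/3$ of $x_1$, so any $n-1$ agents are together guaranteed at least $2/3$ of it.
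\end{remark}

\begin{remark}
The conclusions of \eqref{eq:last} and Claim \ref{cl:sort} are linear equations in the assignment. They therefore hold for convex combinations of efficient deterministic assignments. So part (i) holds for every ex post efficient and SD-strategy-proof PR, and every term equals $1/n!$ if the rule is also anonymous. Part (ii) does not extend in this way, as random serial dictatorship shows for $n\ge4$.
\end{remark}

\subsection{Cardinal rules}

A strategy-proof cardinal rule need not satisfy \eqref{eq:inv}. We replace Claim \ref{cl:one} by varying the utility of $z$ in small steps, as in the one-dimensional incentive argument of \citet{myerson}. The natural weights involve the reciprocal of this utility, which passes through zero. Shifting it into the complex plane keeps the weights bounded.

\begin{theorem}\label{thm:card}
Let $\varphi$ be an SD-pair-efficient and strategy-proof cardinal rule. Let $S\subset X$ have size $k$, with $1\le k\le n-1$, and let $\varepsilon>0$. Then there are a profile $u_N$ and a set $T$ of $n-k$ agents such that
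\[
|u_i(x)-\mathbf 1_S(x)|\le\varepsilon\quad\text{for all $i\in T$ and $x\in X$},\qquad\text{and}\qquad\varphi_{TS}(u_N)<1.
\]
\end{theorem}

\begin{proof}
Enumerate the objects so that $S=X_k$, and put $z=x_n$ and $d=n-1-k$. Fix $M\ge\max\{2n6^n,\ 2+2/\varepsilon\}$. Choose numbers $c_1<\dots<c_{n-1}$ with $c_l\in[1,2]$ for $l\le k$ and $c_l\in[M,M+1]$ for $l>k$. Let $\delta>0$, to be fixed at the end. Choose a grid
\[
-1/\delta=\theta_0<\theta_1<\dots<\theta_m=M+2
\]
that has gaps at most $\delta$ and contains none of the $c_l$. Define the reports $q^0,\dots,q^m$ and $r$ by
\[
q^h(x_l)=-c_l,\quad q^h(z)=-\theta_h,\qquad r(x_l)=-c_{n-l},\quad r(z)=1/\delta\qquad(l<n).
\]
Each $q^h$ ranks $x_1,\dots,x_{n-1}$ in this order, $q^m$ ranks $z$ last, and $r$ induces the preference $R$.

Write $\iota=\sqrt{-1}$. Let $t_l=1/(c_l+\iota)$, and define $V$ by \eqref{eq:value}. Let $\tau_h=1/(\theta_h+\iota)$ for $1\le h\le m$, let $\tau_0=\tau_{m+1}=0$, and put
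\[
\nu(h)=\tau_h-\tau_{h+1}\qquad(h=0,\dots,m).
\]
These weights sum to zero. We have $|\tau_h|\le1$ for all $h$, and $|\nu(m)|\le1/\theta_m$. For $1\le h<m$ we have $|\nu(h)|\le\int_{\theta_h}^{\theta_{h+1}}(1+\theta^2)^{-1}d\theta$. Consequently,
\begin{equation}\label{eq:mass}
\sum_{h}|\nu(h)|\le6,\qquad\sum_{h:\,\theta_h>1}|\nu(h)|\le1,\qquad\sum_{h:\,\theta_h>M}|\nu(h)|\le\frac1M.
\end{equation}
The last two bounds use $\int_a^{\theta_m}\theta^{-2}d\theta+1/\theta_m=1/a$, with $a=1$ and $a=M$.

\begin{claim}\label{cl:card}
For every agent $i$ and every $u_{-i}$,
\[
\Big|\sum_{h=0}^m\nu(h)V\big(\varphi_i(q^h,u_{-i})\big)-\varphi_{iz}(r,u_{-i})+\varphi_{iz}(q^m,u_{-i})\Big|\le(M+2)\delta.
\]
\end{claim}

\begin{proof}
Let $p^h=\varphi_i(q^h,u_{-i})$. Put $C_h=\sum_{l<n}c_l\,p^h(x_l)$ and $\Delta_h=p^{h-1}(z)-p^h(z)$. The two incentive constraints between $q^{h-1}$ and $q^h$ say that
\[
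\theta_{h-1}\Delta_h\le C_h-C_{h-1}\le\theta_h\Delta_h.
\]
Hence $\Delta_h\ge0$ and $|C_h-C_{h-1}-\theta_h\Delta_h|\le\delta\Delta_h$. Since $V(p^h)=C_h+\iota(1-p^h(z))$ and $|\tau_h|\le1$, we get
\[
\big|\tau_h\big(V(p^h)-V(p^{h-1})\big)-\Delta_h\big|\le\delta\Delta_h\qquad(h=1,\dots,m).
\]
Summation by parts gives
\[
\sum_{h=0}^m\nu(h)V(p^h)=\sum_{h=1}^m\tau_h\big(V(p^h)-V(p^{h-1})\big).
\]
Since $\sum_h\Delta_h=p^0(z)-p^m(z)\le1$, this sum is within $\delta$ of $p^0(z)-p^m(z)$.

Finally, $q^0$ and $r$ both give utility $1/\delta$ to $z$, and utilities in $[-M-1,0]$ to the other objects. The two incentive constraints between them yield $|p^0(z)-\varphi_{iz}(r,u_{-i})|\le(M+1)\delta$.
\end{proof}

Define $D_W$, $b_i$, and $a_w$ as in the proof of Theorem \ref{thm:main}, using the new weights and the reports $q^0,\dots,q^m$ and $r$. In particular, $b_i(u_N)=\varphi_{iz}(q^m,u_{-i})$. Put
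\[
B=\sum_{i\in N}D_{N\setminus\{i\}}[b_i].
\]
Statement \eqref{eq:last} and Claim \ref{cl:sort} still hold exactly; the proof of the latter works for any nonzero complex numbers $t_l$. By Claim \ref{cl:card} and \eqref{eq:mass}, equation \eqref{eq:step} holds with an error of modulus at most $6^n(M+2)\delta$. Each of the $n$ equations in \eqref{eq:rec} and \eqref{eq:end} is obtained by adding at most $n2^n$ instances of \eqref{eq:step}. Since $|t_l|\le1$ for all $l$, the proof of Claim \ref{cl:product} gives
\[
|B-t_1\cdots t_{n-1}|\le n^2\,12^n(M+2)\delta.
\]
We have $|t_l|\ge1/3$ for $l\le k$ and $|t_l|\ge1/(3M)$ for $l>k$. So $|t_1\cdots t_{n-1}|\ge3^{-n}M^{-d}$. We may therefore fix $\delta$ so small that
\begin{equation}\label{eq:big}
|B|>\tfrac12\,3^{-n}M^{-d}.
\end{equation}

Consider a nonzero term of the sum defining $B$. It corresponds to a profile at which some agent $i$ reports $q^m$ and holds $z$, and each $j\ne i$ reports some $q^{h_j}$. By \eqref{eq:last}, nobody ranks $z$ first, so $\theta_{h_j}>c_1\ge1$ for all $j\neq i$. Call an agent $j\ne i$ \emph{high} if $\theta_{h_j}>M$, and \emph{low} otherwise. A low agent ranks $z$ above $x_{k+1},\dots,x_{n-1}$. By \eqref{eq:swap}, she holds only objects in $S\cup\{z\}$. Since $i$ holds part of $z$, the low agents together hold less than $k+1$ units. So there are at most $k$ low agents, and at least $d$ high agents.

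Suppose that every nonzero term had at least $d+1$ high agents. Sum over the choice of $i$ and of $d+1$ high agents, and use \eqref{eq:mass} and $0\le b_i\le1$. This gives
\[
|B|\le n\,2^nM^{-d-1}\le\tfrac12\,3^{-n}M^{-d},
\]
contradicting \eqref{eq:big}. Hence some nonzero term has exactly $k$ low agents.

Let $u_N$ be the profile of that term, and let $T$ consist of $i$ and the $d$ high agents. Then $|T|=n-k$. The $k$ low agents hold less than one unit of $z$, so they hold more than $k-1$ units of $S$. Thus $\varphi_{TS}(u_N)<1$. Each agent in $T$ reports utilities in $[-2,-1]$ on $S$ and in $[-M-2,-M]$ outside $S$. After normalization, her report is within $2/(M-2)\le\varepsilon$ of $\mathbf 1_S$.
\end{proof}

\subsection{Fractional endowments}

The last theorem compares every rule with TTC from a rounded endowment. It covers SD-efficient and SD-strategy-proof PRs as a special case, and the rule may be tailored to the endowment.

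\begin{theorem}\label{thm:endow}
Let $E$ be any endowment.
\begin{enumerate}
\item[(i)] Every SD-pair-efficient and strategy-proof cardinal rule $\varphi$ satisfies
\[
L(\varphi,E)\ge\rho(E)/8-1.
\]
If it is $\alpha$-individually rational for $E$, then $\alpha\,\rho(E)\le8$.
\item[(ii)] If $\sigma$ attains the minimum in the definition of $\rho(E)$, then the TTC rule starting from $\sigma$ has shortfall at most $\rho(E)$ relative to $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we may assume that $\rho(E)>0$. We first find a set of objects whose ownership is widely shared.

\begin{claim}\label{cl:set}
There is a nonempty proper subset $S$ of $X$ such that $E_{TS}\ge\rho(E)/8$ for every set $T$ of $n-|S|$ agents.
\end{claim}

\begin{proof}
By the theorem of \citet{birkhoff}, $E$ is the mean of a random permutation matrix $\sigma$. Hence
\[
\rho(E)\le\mathbb E\sum_i\big(1-E_{i\sigma(i)}\big)=\sum_{i}\sum_xE_{ix}(1-E_{ix})=\sum_i\sum_{x\ne y}E_{ix}E_{iy},
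\]
where the last sum is over ordered pairs. Form a random set $S$ by including each object independently with probability $1/2$. The expectation of $E_{iS}(1-E_{iS})$ is $\frac14\sum_{x\ne y}E_{ix}E_{iy}$. So some $S$ satisfies
\[
\sum_iE_{iS}(1-E_{iS})\ge\rho(E)/4>0,
\]
and this $S$ is neither empty nor all of $X$.

Let $|T|=n-|S|$. Since $E_{NS}=|S|=|N\setminus T|$, we have $E_{TS}=\sum_{i\notin T}(1-E_{iS})$. Therefore
\[
2E_{TS}=\sum_{i\in T}E_{iS}+\sum_{i\notin T}(1-E_{iS})\ge\sum_iE_{iS}(1-E_{iS})\ge\rho(E)/4.\qedhere
\]
\end{proof}

Apply Theorem \ref{thm:card} to this set $S$ and any $\varepsilon>0$. The resulting $u_N$ and $T$ satisfy
\[
\sum_{i\in T}u_i\cdot E_i\ge\frac{\rho(E)}8-n\varepsilon
\qquad\text{and}\qquad
\sum_{i\in T}u_i\cdot\varphi_i(u_N)\le1+n\varepsilon.
\]
Both statements in (i) follow by letting $\varepsilon$ tend to zero.

For (ii), the TTC rule gives agent $i$ a utility of at least $u_i(\sigma(i))$. As utilities lie in $[0,1]$,
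\[
u_i\cdot E_i\le u_i(\sigma(i))+\big(1-E_{i\sigma(i)}\big).
\]
So agent $i$ loses at most $1-E_{i\sigma(i)}$ relative to her endowment, and these bounds sum to $\rho(E)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athanassoglou and Sethuraman(2011)]{as}
S. Athanassoglou and J. Sethuraman. House allocation with fractional endowments. \emph{International Journal of Game Theory}, 40:481--513, 2011.

\bibitem[Aziz(2015)]{aziz}
H. Aziz. An impossibility result for housing markets with fractional endowments. arXiv:1509.03915, 2015.

\bibitem[Bade(2020)]{bade}
S. Bade. Random serial dictatorship: the one and only. \emph{Mathematics of Operations Research}, 45:353--368, 2020.

\bibitem[Basteck and Ehlers(2025)]{be25}
C. Basteck and L. Ehlers. On (constrained) efficiency of strategy-proof random assignment. \emph{Econometrica}, 93, 2025.

\bibitem[Basteck and Ehlers(2026)]{be26}
C. Basteck and L. Ehlers. Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261, 2026.

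\bibitem[Birkhoff(1946)]{birkhoff}
G. Birkhoff. Tres observaciones sobre el \'algebra lineal. \emph{Universidad Nacional de Tucum\'an, Revista A}, 5:147--151, 1946.

\bibitem[Bogomolnaia and Moulin(2001)]{bm}
A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100:295--328, 2001.

\bibitem[Chang and Chun(2017)]{chang}
H.-I. Chang and Y. Chun. Probabilistic assignment of indivisible objects when agents have the same preferences except the ordinal ranking of one object. \emph{Mathematical Social Sciences}, 90:80--92, 2017.

\bibitem[Charikar et~al.(2026)]{charikar}
M. Charikar, A. Haqi, J. Hastings, Y. Huang, and P. Ramakrishnan. Sublinear metric distortion for matching. arXiv:2611.05777, 2026.

\bibitem[Chun and Yun(2020)]{chun}
Y. Chun and K. Yun. Upper-contour strategy-proofness in the probabilistic assignment problem. \emph{Social Choice and Welfare}, 54:667--687, 2020.

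\bibitem[Donthu et~al.(2025)]{donthu}
S. P. Donthu, S. Roy, S. Sadhukhan, and G. Sreedurga. A characterization of strategy-proof probabilistic assignment rules. arXiv:2511.04142, 2025.

\bibitem[Ekici(2024)]{ekici}
\"O. Ekici. Pair-efficient reallocation of indivisible objects. \emph{Theoretical Economics}, 19:551--564, 2024.

\bibitem[Harless and Phan(2022)]{harless}
P. Harless and W. Phan. Efficient mixtures of priority rules for assigning objects. \emph{Games and Economic Behavior}, 132:73--89, 2022.

\bibitem[Heo et~al.(2026)]{heo}
E. J. Heo, V. Manjunath, and S. Alva. Unambiguous efficiency of random allocations. arXiv:2401.11899, version of October 2026.

\bibitem[Ma(1994)]{ma}
J. Ma. Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory}, 23:75--83, 1994.

\bibitem[Martini(2016)]{martini}
G. Martini. Strategy-proof and fair assignment is wasteful. \emph{Games and Economic Behavior}, 98:172--179, 2016.

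\bibitem[Myerson(1981)]{myerson}
R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem[Nesterov(2017)]{nesterov}
A. S. Nesterov. Fairness and efficiency in strategy-proof object allocation mechanisms. \emph{Journal of Economic Theory}, 170:145--168, 2017.

\bibitem[Roth(1982)]{roth}
A. E. Roth. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters}, 9:127--132, 1982.

\bibitem[Serizawa and Weymark(2003)]{serizawa}
S. Serizawa and J. A. Weymark. Efficient strategy-proof exchange and minimum consumption guarantees. \emph{Journal of Economic Theory}, 109:246--263, 2003.

\bibitem[Shapley and Scarf(1974)]{shapley}
L. Shapley and H. Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1:23--37, 1974.

\bibitem[Sreedurga et~al.(2025)]{source}
G. Sreedurga, Y. Narahari, S. Roy, and S. Sadhukhan. On probabilistic assignment rules. arXiv:2507.09550, 2025.

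\bibitem[Svensson(1999)]{svensson}
L.-G. Svensson. Strategy-proof allocation of indivisible goods. \emph{Social Choice and Welfare}, 16:557--567, 1999.

\bibitem[Walker(1980)]{walker}
M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica}, 48:1521--1540, 1980.

\bibitem[Zhou(1990)]{zhou}
L. Zhou. On a conjecture by Gale about one-sided matching problems. \emph{Journal of Economic Theory}, 52:123--135, 1990.

\end{thebibliography}

\end{document}
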